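# Limits of Nonlinear Formulations for Solving Semidefinite Programs by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonlinear formulation replaces a semidefinite program (SDP) by a smooth problem in new variables, so that a gradient method can be applied. We bound what any such formulation can achieve. The change of variables and the barrier or penalty term must be independent of the linear objective and must give closed level sets. We count the gradient steps needed to reduce the error from $2\epsilon$ to $\epsilon$, for the worst objective and starting point, with step sizes at most the reciprocal of a local bound on the Hessian.

Fix the feasible set of the eigenvalue SDP ($n\ge3$), of the maxcut SDP ($n\ge5$), or of the Lovász theta SDP of a graph with a stable set of size three. Every formulation given by a fixed formula, in the sense of o-minimal definability, needs $\Omega(\epsilon^{-1}/\log^2(1/\epsilon))$ steps, and one based on the matrix square root needs $O(\epsilon^{-1})$. Over all formulations in a large fixed number $N$ of variables, the best count is $\epsilon^{-\Theta(1/N)}$. For the log-barrier function in arbitrary coordinates, a polynomial lower bound holds for every SDP with a nondegenerate slack matrix of nullity at least three. In contrast, every polytope has a formulation with a bounded count.

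**Keywords:** semidefinite program, nonlinear formulation, gradient descent, log-barrier method, lower bounds.

**AMS subject classification:** 90C22, 90C30, 90C51, 90C60.

## 1 Introduction

Interior-point methods solve a semidefinite program (SDP) to accuracy $\epsilon$ in a number of iterations proportional to $\log(1/\epsilon)$, but every iteration requires the solution of a Newton system. Gradient methods have cheap iterations, but they suffer from the ill-conditioning of barrier and penalty functions as $\epsilon\to0$ [17]. Since gradient descent depends on the choice of coordinates, it is natural to look for coordinates in which it performs better.

In [7, 8], Burer, Monteiro and Zhang pursued this idea. They used the diagonal of the Cholesky factor of the dual slack matrix as a set of new variables. They showed that the transformed log-barrier function has no spurious stationary points, and they obtained a globally convergent first-order algorithm. They gave no iteration bound, and their experiments used up to tens of thousands of iterations. The low-rank factorization of Burer and Monteiro [6] is another formulation of the same general kind.

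Later work has followed two lines. The first asks when a formulation has no spurious critical points; see Boumal, Voroninski and Bandeira [5], Ding and Wright [11] and, for general parametrizations, Levin, Kileel and Boumal [16]. The second studies the speed of gradient descent on particular formulations. For example, overparametrized factorizations slow it to a sublinear rate [21, 22]. These results leave open the possibility that a better formulation removes the ill-conditioning altogether. Oracle lower bounds [18] do not exclude this, because in fixed dimension the oracle complexity of convex minimization is logarithmic in $1/\epsilon$.

In this paper, we consider all formulations of the form
$$\min_p\ \langle c,\Phi(p)\rangle+G(p),\qquad p\in\mathcal D\subset\mathbb R^N.$$
Here $c$ is the linear objective. The change of variables $\Phi$ and the barrier or penalty $G$ may depend on the feasible set and on $\epsilon$, but not on $c$. We require closed level sets, and we require that nearly optimal points $p$ give nearly optimal solutions. The *halving count* is the number of gradient steps needed to reduce the error from $2\epsilon$ to $\epsilon$, for the worst objective and starting point. Step sizes may be adaptive, but may not exceed the reciprocal of a local bound on the Hessian. For a fixed feasible set and $\epsilon\to0$, we prove the following.

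1. For a class of compact feasible sets that includes the three named in the abstract, every formulation given by a fixed (o-minimally definable) formula has halving count $\Omega(\epsilon^{-1}/\log^2(1/\epsilon))$. The formula may use any fixed number of variables, together with algebraic operations, exponentials, logarithms and matrix factorizations. Conversely, every compact, strictly feasible SDP has such a formulation with count $O(\epsilon^{-1})$.
2. For the same class, an arbitrary formulation in $N$ variables has count $\Omega(\epsilon^{-1/N}/\log^4(1/\epsilon))$. For large fixed $N$, every compact, strictly feasible SDP has formulations with count $O(\epsilon^{-C/N})$, where $C$ does not depend on $N$.
3. When $G$ is the log-barrier, as in [7], both lower bounds hold with the powers of $\epsilon$ halved for every SDP with a nondegenerate slack matrix of nullity at least three. The feasible set need not be bounded.
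4. Every polytope has a formulation with count $O(1)$. If $K$ is compact, convex and semialgebraic, then $K\times K$ has formulations with fixed $N$ and count $\epsilon^{-o(1)}$ if and only if $K$ is a polytope.

In this model, therefore, a change of variables can remove the ill-conditioning of linear programming but not that of semidefinite programming. To our knowledge, these are the first iteration lower bounds that hold over all changes of variables. They do not apply to methods that adapt their metric to the objective, such as quasi-Newton methods; see Section 5.

The lower bounds rest on one observation. Two independent random objectives can be joined by a chain of $O(\log(1/\epsilon))$ objectives, each of which provides a warm start for the next and has thin level sets. If every link could be crossed quickly, then the solution sets of unrelated objectives would lie close together at every scale, which is impossible.

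This argument has relatives in metric geometry. A Hilbert geometry is quasi-isometric to Euclidean space exactly when its domain is a polytope [4, 9]. Products of trees or of hyperbolic planes admit no coarse embedding into a hyperbolic space [3, 15]. We borrow from the latter results the idea of playing many short paths against a packing bound, and we measure paths by a discrete form of the quasihyperbolic length [13]. The upper bound in item 2 adapts thick embeddings [14] and random projections of manifolds [2]. None of these results is needed in the proofs.

Section 2 defines formulations and the class of feasible sets. Section 3 proves the lower bounds and Section 4 the upper bounds. Section 5 discusses the scope of the results, and Section 6 states some open questions.

### 1.1 Notation and terminology

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{tr}(XY)$ and semidefinite order $\succeq$. The closed ball with center $q$ and radius $r$ is $B(q,r)$. The coordinate vectors are $e_1,e_2,\dots$, and $e_0=0$. We put $\ell=\log(1/\epsilon)$ and always take $\epsilon$ sufficiently small. The letter $C$ denotes constants, at least $1$, that do not depend on $\epsilon$, on the objective, or on the points involved.

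Throughout, $K$ is a nonempty closed convex semialgebraic subset of a Euclidean space $E$. It is compact except in Section 3.3. The optimality gap of $x$ for the objective $c$ is
$$\gamma_c(x)=\langle c,x\rangle-\min_{x'\in K}\langle c,x'\rangle .$$
A *spectrahedron* is a set
$$K=\{x\in L: S(x)\succeq0\},\tag{1}$$
where $L\subset E$ is an affine subspace and $S:E\to\mathcal S^n$ is affine. A point $x\in L$ is *strictly feasible* if $S(x)\succ0$. The feasible set of a standard-form SDP is the case $S(X)=X$.

For $X,Y\succ0$, let $D(X,Y)=Y^{-1}\bullet X-\log\det(Y^{-1}X)-n$. This is the sum of the nonnegative numbers $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $Y^{-1}X$. Hence
$$D(X,Y)\le4\quad\Longrightarrow\quad Y/150\preceq X\preceq 8Y.\tag{2}$$

## 2 Nonlinear Formulations and Preliminary Results

In this section, we define formulations and describe the feasible sets to which the main lower bound applies. We then relate the number of gradient steps to the shape of the level sets and explain what is meant by a fixed formula.

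### 2.1 Formulations

Given a nonempty open set $\mathcal D\subset\mathbb R^N$ and twice continuously differentiable maps $\Phi:\mathcal D\to E$ and $G:\mathcal D\to\mathbb R$, we put
$$\psi_c(p)=\langle c,\Phi(p)\rangle+G(p),\qquad Z_c^j=\{p\in\mathcal D:\psi_c(p)\le\inf\psi_c+j\epsilon\}.$$
Let $x(p)$ be the point of $K$ nearest to $\Phi(p)$.

**Definition 2.1** *Fix $\kappa\ge1$. The triple $(\mathcal D,\Phi,G)$ is an* $\epsilon$-formulation *of $K$ in $N$ variables if, for every $c$ with $\|c\|\le1$, the function $\psi_c$ is bounded below and:*

- (F1) *$Z_c^4$ is closed in $\mathbb R^N$;*
- (F2) *every $p\in Z_c^4$ satisfies $\|\Phi(p)-x(p)\|\le\kappa\epsilon$ and $\gamma_c(x(p))\le\kappa\epsilon$.*

*A* family *consists of one $\epsilon$-formulation for each small $\epsilon$, with the same $N$ and $\kappa$.*

Condition (F1) says that the new problem is effectively unconstrained. Condition (F2) says that solving it solves the original problem to accuracy $O(\epsilon)$. The map $\Phi$ need not be injective or surjective, and its values need not be feasible. Thus the definition accommodates barrier functions in arbitrary coordinates, as well as factorizations $X=VV^T$ with penalized constraints.

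### 2.2 The assumption on the feasible set

We need two families of objectives such that the solutions move within each family, while members of different families have a common solution.

**Definition 2.2** *The set $K$ is* doubly curved *if there are $d\ge1$, $\beta>0$ and semialgebraic maps $c^0,c^1:[0,2]^d\to B(0,1)$ such that:*

- (a) *for all $a$ and $b$, the objectives $c^0(a)$ and $c^1(b)$ have a common minimizer on $K$;*
- (b) *for $i\in\{0,1\}$, $a\in[0,1]^d$, $\delta\in(0,1]$ and $x\in K$,*
$$\max_{0\le j\le d}\gamma_{c^i(a+\delta e_j)}(x)\ge\beta\delta^2 .$$

**Lemma 2.3** *Let $K$ be a compact spectrahedron (1) on which $S$ is never zero. Suppose that there are a nonzero subspace $U\subset\mathbb R^n$ and a nonempty open set $O\subset U\times U$ with the following property: for each $(u,v)\in O$, some $x\in K$ has $S(x)$ vanishing on $u$, on $v$ and on $U^\perp$. Then $K$ is doubly curved.*

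**Proof.** Let $f_1,\dots,f_d$ be an orthonormal basis of $U$, and let $\Pi$ be the orthogonal projector onto $U^\perp$. Fix $(u_0,v_0)\in O$ and put
$$u(a)=u_0+\zeta\sum_j a_jf_j,\qquad v(b)=v_0+\zeta\sum_j b_jf_j,$$
where $\zeta>0$ is so small that $(u(a),v(b))\in O$ for all $a,b\in[0,2]^d$.

The affine functions $(\Pi+u(a)u(a)^T)\bullet S(x)$ and $(\Pi+v(b)v(b)^T)\bullet S(x)$ are nonnegative on $K$ and have a common zero. Their linear parts therefore satisfy (a), and the functions themselves are the corresponding gaps.

Suppose that the first function is at most $g$ at $x$ for all the parameters $a+\delta e_j$, $0\le j\le d$. Then $\Pi\bullet S(x)\le g$, and the triangle inequality gives $\zeta\delta\|S(x)^{1/2}f_j\|\le2\sqrt g$. Hence
$$\operatorname{tr}S(x)\le g+4dg/(\zeta\delta)^2.$$
The trace has a positive minimum on $K$, so $g\ge\delta^2/C$. The second function is treated in the same way. Scaling the objectives into the unit ball completes the proof. ∎

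**Proposition 2.4** *The following sets are doubly curved:*

- (a) *$\{X\in\mathcal S^n:X\succeq0,\ \operatorname{tr}X=1\}$, for $n\ge3$;*
- (b) *$\{X\in\mathcal S^n:X\succeq0,\ X_{ii}=1\text{ for all }i\}$, for $n\ge5$;*
- (c) *$\{X\in\mathcal S^n:X\succeq0,\ \operatorname{tr}X=1,\ X_{ij}=0\text{ for all edges }ij\}$, for any graph with a stable set of size three;*
- (d) *$K_1\times K_2$, for compact convex semialgebraic sets $K_1$ and $K_2$, neither of which is a polytope.*

**Proof.** For (a) and (c), let $U$ be spanned by three coordinate vectors, chosen in case (c) to correspond to a stable set. Given $u,v\in U$, choose a unit vector $w\in U$ orthogonal to both. Then $ww^T$ is feasible, and Lemma 2.3 applies.

For (b), let $Q\in\mathbb R^{n\times(n-2)}$ have the rows
$$e_1,\ \dots,\ e_{n-2},\quad (e_1+e_2)/\sqrt2,\quad (e_1+e_3)/\sqrt2 .$$
The linear map $M\mapsto\operatorname{diag}(QMQ^T)$ from $\mathcal S^{n-2}$ to $\mathbb R^n$ is onto and sends $I$ to the vector of ones. Hence, for every $Q'$ near $Q$, there is $M\succ0$ such that $Q'MQ'^T$ is feasible. Given $(u,v)$ near a basis of $\ker Q^T$, obtain $Q'$ by projecting the columns of $Q$ onto $\{u,v\}^\perp$. Lemma 2.3 now applies with $U=\mathbb R^n$.

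For (d), the function $h(c)=\min_{x\in K_1}\langle c,x\rangle$ is concave, positively homogeneous and semialgebraic. It is therefore $C^2$ on a dense open set with finitely many components. If its Hessian vanished there, $h$ would be a minimum of finitely many linear functions and $K_1$ would be a polytope. So there is an affinely parametrized segment $c_1(a)$, $a\in[0,2]$, in the unit ball along which the second derivative of $h$ is at most $-8\beta<0$. For $x\in K_1$,
$$\frac{\gamma_{c_1(a)}(x)+\gamma_{c_1(a+\delta)}(x)}2\ \ge\ h(c_1(a+\delta/2))-\frac{h(c_1(a))+h(c_1(a+\delta))}2\ \ge\ \beta\delta^2 .$$
Choose $c_2(b)$ likewise for $K_2$, and take $c^0(a)=(c_1(a),0)$ and $c^1(b)=(0,c_2(b))$. ∎

### 2.3 Gradient steps and the shape of the level sets

A step size $\alpha>0$ is *stable* at $p\in Z_c^2$ if
$$\nabla^2\psi_c\preceq\alpha^{-1}I\quad\text{on}\quad Z_c^4\cap B(p,3\sqrt{\alpha\epsilon}).$$
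This includes the classical step size, which is the reciprocal of a Lipschitz constant of the gradient. It also allows larger steps wherever the local curvature is smaller.

**Definition 2.5** *The* halving count *$k(\epsilon)$ is the least positive integer $k$ with the following property: for every $\|c\|\le1$ and every $p_0\in Z_c^2$, some sequence of at most $k$ steps $p_{i+1}=p_i-\alpha_i\nabla\psi_c(p_i)$ with stable step sizes ends in $Z_c^1$. If there is no such integer, then $k(\epsilon)=\infty$.*

This is the task of the inner loop of a short-step barrier method, which begins each subproblem with an error comparable to the barrier parameter.

Define the *width* at $p$ by
$$\rho_c(p)=\operatorname{dist}(p,\mathbb R^N\setminus Z_c^4).$$
If $\rho_c(p)>0$, the *cost* of a step from $p$ to any point $p'$ is $\|p'-p\|/\rho_c(p)$. Let $\Lambda(\epsilon)$ be the infimum of the numbers $\lambda\ge1$ such that, for every $\|c\|\le1$, each point of $Z_c^2$ can be joined to $Z_c^1$ by finitely many steps of total cost at most $\lambda$. A large value of $\Lambda$ means that some level set is a long and narrow valley.

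**Lemma 2.6** *A stable gradient step from $p\in Z_c^2$ decreases $\psi_c$ by at least $\alpha\|\nabla\psi_c(p)\|^2/2$. Moreover, $k(\epsilon)\ge\Lambda(\epsilon)^2/16$.*

**Proof.** Let $g=\nabla\psi_c(p)$. By (F1) and the openness of $\mathcal D$, a ray from $p$ can leave $Z_c^4$ only at a point where $\psi_c=\inf\psi_c+4\epsilon$. Up to that point, and within distance $3\sqrt{\alpha\epsilon}$ of $p$, we have
$$\psi_c(p+h)\le\psi_c(p)+g^Th+\|h\|^2/(2\alpha).\tag{3}$$
If $\alpha\|g\|>3\sqrt{\alpha\epsilon}$, then moving a distance $3\sqrt{\alpha\epsilon}$ along $-g$ would decrease $\psi_c$ by more than $2\epsilon$, which is impossible. Hence (3) applies to the full step. This proves the first statement and shows that $\alpha\|g\|^2\le4\epsilon$.

For $\|h\|\le\sqrt{\alpha\epsilon}/2$, the right-hand side of (3) is thus at most $\psi_c(p)+9\epsilon/8$. Therefore $\rho_c(p)\ge\sqrt{\alpha\epsilon}/2$. The squared cost of the step is at most $4\alpha\|g\|^2/\epsilon$, which is at most $8/\epsilon$ times the decrease of $\psi_c$. The total decrease is at most $2\epsilon$, so the squared costs sum to at most $16$. By the Cauchy–Schwarz inequality, $k$ steps cost at most $4\sqrt k$. ∎

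### 2.4 Tame families

A family of formulations is *tame* if the map $(\epsilon,p)\mapsto(\Phi_\epsilon(p),G_\epsilon(p))$, together with its domain, is definable in an o-minimal expansion of the real field [12].

By Wilkie's theorem [20], this holds whenever the map is described by a finite formula involving real constants, arithmetic operations, inequalities, $\exp$, $\log$ and quantifiers over the reals. Such a formula may use Cholesky factors, eigenvalues, exponentials and logarithms of symmetric matrices, and solutions of auxiliary optimization problems of the same kind.

We use two standard facts [12, Chapters 3 and 6]:

- A definable family of nonempty sets has a definable selection.
- In a definable family of functions of one variable, the domain of each function splits into a uniformly bounded number of points and intervals on which the function is monotone.

From now on, $\mathbb P$ and $\mathbb E$ refer to a uniformly distributed parameter $\theta=(a,b)\in[0,1]^d\times[0,1]^d$.

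**Lemma 2.7** *For every definable family of functions $f:[0,2]^{2d}\to\mathbb R$, there is a constant $C$ with the following property. If the values of $f$ lie in an interval of length $r$, then*
$$\mathbb E\,|f(\theta+\delta e_j)-f(\theta)|\le C\delta r\qquad(0<\delta\le1,\ 1\le j\le2d).$$

**Proof.** On each line parallel to $e_j$, the total variation of $f$ is at most $Cr$. Let $v(s)$ be its variation on $[0,s]$. The integral over that line is at most $\int_0^1(v(s+\delta)-v(s))\,ds\le\delta v(2)$. ∎

## 3 Lower Bounds

In the first subsection, we derive lower bounds on $\Lambda$ from the existence of suitable chains of objectives. The other two subsections construct these chains, first for arbitrary formulations of doubly curved sets and then for log-barrier formulations of general SDPs.

### 3.1 Ladders of objectives

**Definition 3.1** *Let $\delta=\delta(\epsilon)>0$ tend to zero with $\epsilon$. A* ladder of mesh $\delta$ *consists of:*

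- *objectives $c(\theta,t)\in B(0,1)$ and sets $W(\theta,t)\subset E$, defined for $\theta=(a,b)\in[0,2]^{2d}$ and $t\in[0,1]$, and depending semialgebraically on $(\theta,t,\epsilon)$;*
- *times $0=t_0<\dots<t_T=1$, with $T=O(\ell)$.*

*Writing $c_i=c(\theta,t_i)$, we require:*

- (L1) *$c_0$ depends only on $a$, and $c_T$ depends only on $b$;*
- (L2) *the values of $\psi_{c_{i+1}}-\psi_{c_i}$ on $Z^4_{c_i}\cup Z^4_{c_{i+1}}$ lie in an interval of length $\epsilon$;*
- (L3) *$p\in Z^4_{c(\theta,t)}$ implies $x(p)\in W(\theta,t)$, and*
$$\bigcap_{j=0}^{2d}W(\theta+\delta e_j,t)=\emptyset\qquad\text{for }\theta\in[0,1]^{2d}.$$

We record two consequences. First, let $c$ and $c'$ be consecutive objectives, in either order. For $p\in Z_c^1$ and $p'\in Z_{c'}^1$, condition (L2) gives
$$\psi_{c'}(p)-\psi_{c'}(p')\le\psi_c(p)-\psi_c(p')+\epsilon\le2\epsilon.$$
Letting $p'$ run through a minimizing sequence, we obtain
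$$Z_c^1\subset Z_{c'}^2.\tag{4}$$

Second, fix $p$ and $t$, and let $f(\theta)$ be the indicator of the event $x(p)\in W(\theta,t)$. By (L3), $f(\theta)\le\sum_{j\ge1}|f(\theta+\delta e_j)-f(\theta)|$. These indicators belong to one semialgebraic family, with parameters $x(p)$, $t$ and $\epsilon$. Lemma 2.7 therefore gives
$$\mathbb P\big[p\in Z^4_{c(\theta,t)}\big]\le C\delta\qquad\text{for every }p\in\mathbb R^N,\tag{5}$$
whether or not the formulation is tame.

For a ball $B(q,r)$, define the largest width near it, truncated at $r$, by
$$w_i(\theta)=\max_{p\in B(q,2r)}\min\{\rho_{c_i}(p),r\}.\tag{6}$$
Since $\inf\psi_c$ is upper semicontinuous in $c$, the events used below are Borel sets or projections of Borel sets. In particular, they are Lebesgue measurable.

The next lemma shows that, if $\Lambda$ is small, then the level sets are fairly often wide at some location and scale.

**Lemma 3.2** *Suppose that a ladder exists and that $\lambda>\Lambda(\epsilon)$. Then there is a ball $B(q,r)$ for which*
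$$\mathbb P\Big[\sum_{i=0}^Tw_i(\theta)>\frac r{10\lambda}\Big]\ge\frac1{4\cdot11^N}.\tag{7}$$

**Proof.** Assume that (7) fails for every ball. Call a ball *popular* if it meets $Z^1_{c_0(a)}$ for a set of $a$ of measure at least $1/2$, or if it meets $Z^1_{c_T(b)}$ for a set of $b$ of measure at least $1/2$. Since the level sets are nonempty, a sufficiently large ball is popular.

We claim that, if $B(q,r)$ is popular, then so is $B(q',r/2)$ for some $q'\in B(q,r)$. By symmetry, we may suppose that the first alternative holds. Cover $B(q,r)$ by at most $11^N$ balls of radius $r/5$ centered in it. One of them, say $B(q',r/5)$, meets $Z^1_{c_0(a)}$ for all $a$ in a set $P$ of measure at least $11^{-N}/2$.

Take $a\in P$ and any $b$ with $\sum_i w_i(a,b)\le r/(10\lambda)$. Start at a point of $Z^1_{c_0}\cap B(q',r/5)$. By (4) and the definition of $\Lambda$, we can move successively to $Z^1_{c_1},\dots,Z^1_{c_T}$, at a cost of at most $\lambda$ in each stage.

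Since $w_i<r$, we have $\rho_{c_i}\le w_i$ throughout $B(q,2r)$. A step of stage $i$ that begins in this ball therefore has length at most $w_i$ times its cost. By induction on the steps, the distance traveled never exceeds $\lambda\sum_iw_i\le r/10$, and the walk never leaves $B(q,2r)$. Its last point lies in $Z^1_{c_T(b)}\cap B(q',r/2)$.

Let $R$ be the set of $b$ for which $B(q',r/2)$ misses $Z^1_{c_T(b)}$. We have shown that $P\times R$ is contained in the event in (7). Hence $R$ has measure less than $1/2$, which proves the claim.

Iterating the claim gives popular balls whose radii tend to zero and whose centers converge to a point $q_\infty$. One of the two alternatives, say the first, occurs infinitely often. For every $s>0$, we then have $\mathbb P[\operatorname{dist}(q_\infty,Z^1_{c_0(a)})\le s]\ge1/2$. Letting $s\downarrow0$ and using (F1), we obtain $\mathbb P[q_\infty\in Z^4_{c_0(a)}]\ge1/2$. This contradicts (5) for small $\epsilon$. ∎

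**Proposition 3.3** *Suppose that a ladder of mesh $\delta$ exists. Then:*

- (a) *$\Lambda(\epsilon)\ge\delta^{-1/N}/(C\ell^2)$, where $C$ depends only on the ladder and not on $N$;*
- (b) *for a tame family, $\Lambda(\epsilon)\ge1/(C\delta\ell)$, where $C$ also depends on the family.*

**Proof.** We may assume that $\Lambda(\epsilon)$ is finite. Fix $\lambda>\Lambda(\epsilon)$ and the ball given by Lemma 3.2.

To prove (a), put $\eta=1/(10\lambda(T+1))$. If $w_i>\eta r$, then $Z^4_{c_i}\cap B(q,3r)$ contains a ball of radius $\eta r$. By (5) and Fubini's theorem,
$$\mathbb E\operatorname{vol}\big(Z^4_{c_i}\cap B(q,3r)\big)\le C\delta\operatorname{vol}B(q,3r).$$
Hence $\mathbb P[w_i>\eta r]\le C\delta(3/\eta)^N$. The event in (7) implies that $w_i>\eta r$ for some $i$, so
$$1\le4C\delta(T+1)\big(330\lambda(T+1)\big)^N .$$
Taking $N$-th roots, using $T=O(\ell)$ and letting $\lambda\downarrow\Lambda(\epsilon)$ gives (a).

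To prove (b), choose a maximizer $s(\theta)\in B(q,2r)$ in (6). The choice can be made definably in $(\theta,t_i,q,r,\epsilon)$. Fix $\theta\in[0,1]^{2d}$ with $w_i(\theta)>0$. Then $s(\theta)\in Z^4_{c(\theta,t_i)}$. By (L3), there is $j\ge1$ such that $s(\theta)\notin Z^4_{c(\theta+\delta e_j,t_i)}$. The definition of the width gives
$$w_i(\theta+\delta e_j)\le\|s(\theta+\delta e_j)-s(\theta)\|.$$
Consequently, for every $\theta\in[0,1]^{2d}$,
$$w_i(\theta)\le\sum_{j=1}^{2d}\Big(|w_i(\theta+\delta e_j)-w_i(\theta)|+\|s(\theta+\delta e_j)-s(\theta)\|\Big).$$
Applying Lemma 2.7 to $w_i$ and to the coordinates of $s$, we obtain $\mathbb E\,w_i\le C\delta r$, with $C$ independent of $i,q,r,\epsilon$. Markov's inequality and (7) now give
$$\frac1{4\cdot11^N}\le10\lambda(T+1)C\delta,$$
and (b) follows. ∎

In both constructions below, the times are chosen as follows. Given $\mu,\eta\in(0,1/2]$, let $t_i+\mu$ grow by the factor $1+\eta$ until $t_i$ reaches $1/2$, and then reflect about $1/2$. This gives $T=O(\eta^{-1}\log(1/\mu))$. Consecutive times $t,t'$, in either order, satisfy
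$$|t'-t|\le\eta\,(\mu+\min\{t,1-t\})\le\eta.\tag{8}$$

### 3.2 Arbitrary formulations of doubly curved sets

We can now prove the main lower bound.

**Theorem 3.4** *Let $K$ be compact and doubly curved, and let $\epsilon$ be sufficiently small in terms of $K$ and $\kappa$.*

- (a) *Every $\epsilon$-formulation of $K$ in $N$ variables satisfies*
$$k(\epsilon)\ge\frac{\epsilon^{-1/N}}{C\log^4(1/\epsilon)},$$
*where $C$ depends only on $K$ and $\kappa$.*
- (b) *For every tame family of formulations of $K$, there is a constant $C$ such that*
$$k(\epsilon)\ge\frac1{C\epsilon\log^2(1/\epsilon)}\qquad\text{and}\qquad\Lambda(\epsilon)\ge\frac1{C\sqrt\epsilon\,\log(1/\epsilon)}.$$

**Proof.** By Proposition 3.3 and Lemma 2.6, it suffices to construct a ladder of mesh $\delta=(3\kappa\epsilon/\beta)^{1/2}$ that depends only on $K$ and $\kappa$. Put
$$c(\theta,t)=(1-t)c^0(a)+tc^1(b),\qquad W(\theta,t)=\{x\in K:\gamma_{c(\theta,t)}(x)\le\kappa\epsilon\}.$$
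Condition (L1) is clear. Write $\gamma^0=\gamma_{c^0(a)}$ and $\gamma^1=\gamma_{c^1(b)}$. Since the two objectives have a common minimizer,
$$\gamma_{c(\theta,t)}=(1-t)\gamma^0+t\gamma^1 .\tag{9}$$
One of the two weights is at least $1/2$. By Definition 2.2(b), every $x\in K$ therefore has gap at least $\beta\delta^2/2>\kappa\epsilon$ for one of the parameters $\theta+\delta e_j$. Together with (F2), this proves (L3).

Let $\Delta$ be the diameter of $K$, and choose the times by (8) with $\mu=\epsilon$ and $\eta=1/(2\Delta+6\kappa)$. Let $t,t'$ be consecutive, with objectives $c,c'$. Take $p\in Z_c^4$ and $x=x(p)$. By (9) and (F2),
$$\min\{t,1-t\}\,|\gamma^1(x)-\gamma^0(x)|\le\kappa\epsilon,$$
and also $|\gamma^1(x)-\gamma^0(x)|\le\Delta$. Hence (8) gives
$$|\gamma_{c'}(x)-\gamma_c(x)|\le\eta(\Delta+\kappa)\epsilon .$$
Moreover, $|\langle c'-c,\Phi(p)-x\rangle|\le2\eta\kappa\epsilon$. Thus $\psi_{c'}(p)-\psi_c(p)$ lies within $\epsilon/2$ of the constant $\min_K\langle c',\cdot\rangle-\min_K\langle c,\cdot\rangle$. By symmetry, the same holds for $p\in Z^4_{c'}$. This proves (L2). ∎

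Part (a) shows that a polylogarithmic halving count requires $N=\Omega(\ell/\log\ell)$. The number of variables must therefore grow with the accuracy, even for a $3\times3$ SDP.

The bound on $\Lambda$ in part (b) applies beyond gradient descent. Consider any method that always steps within a Euclidean ball centered at the current point and contained in $Z_c^4$. Each step costs at most one. Such a method needs $\Omega(\epsilon^{-1/2}/\ell)$ steps in the worst case, whatever information it uses to choose them.

### 3.3 Log-barrier formulations of general SDPs

In this subsection, $K$ is a spectrahedron (1) that may be unbounded. Let $x_0\in K$, and let the columns of $U\in\mathbb R^{n\times d}$ be an orthonormal basis of $\ker S(x_0)$. We call $x_0$ *nondegenerate of nullity $d$* if the map $x\mapsto U^TS(x)U$ sends $L$ onto $\mathcal S^d$. This is the usual notion of nondegeneracy, and it holds at the optimal solution of a generic SDP [1].

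A *log-barrier formulation* consists of a $C^2$ map $\Phi$ from an open set $\mathcal D\subset\mathbb R^N$ onto the set of strictly feasible points, together with
$$G(p)=-\epsilon\log\det S(\Phi(p)).$$
We consider the objectives $\|c\|\le1$ for which $\psi_c$ has a minimizer. We assume (F1) for these objectives and define $k(\epsilon)$ and $\Lambda(\epsilon)$ with respect to them. Sections 2.3 and 3.1 used neither (F2) nor compactness, so their results remain valid.

**Theorem 3.5** *Suppose that $K$ has a nondegenerate point of nullity at least three. Then, for small $\epsilon$, every log-barrier formulation in $N$ variables satisfies*
$$k(\epsilon)\ge\frac{\epsilon^{-1/(2N)}}{C\log^4(1/\epsilon)},$$
*where $C$ depends only on the data in (1). Every tame family of such formulations satisfies $k(\epsilon)=\Omega(\epsilon^{-1/2}/\log^2(1/\epsilon))$.*

**Proof.** We construct a ladder of mesh $O(\epsilon^{1/4})$. By nondegeneracy, there is a linear map $\xi$ from $\mathcal S^d$ to the direction space of $L$ such that $U^TS(x_0+\xi(Y))U=Y$. Let $M$ be a large constant, put $\mu=M\sqrt\epsilon$, and define
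$$Y(\theta,t)=(1-t)aa^T+t\,bb^T+\mu I,\qquad \bar S(\theta,t)=S\big(x_0+\sqrt\epsilon\,\xi(Y(\theta,t))\big).$$
With respect to the range and the kernel of $S(x_0)$,
$$\bar S=\begin{bmatrix}S_1+O(\sqrt\epsilon)&O(\sqrt\epsilon)\\O(\sqrt\epsilon)&\sqrt\epsilon\,Y\end{bmatrix},\qquad S_1\succ0.$$
The implied constants do not depend on $M$ once $\mu\le1/2$.

Let $H$ be the block diagonal matrix with blocks $S_1$ and $\sqrt\epsilon\,Y$. Since $\sqrt\epsilon\,Y\succeq M\epsilon I$,
$$\|H^{-1/2}(\bar S-H)H^{-1/2}\|=O(\sqrt\epsilon+M^{-1/2}).$$
Thus $H/2\preceq\bar S\preceq2H$ for large $M$ and small $\epsilon$.

Let $c(\theta,t)$ be the linear part of $x\mapsto\epsilon\,\bar S^{-1}\bullet S(x)$. Its norm is $O(\epsilon+1/M)$, so it lies in the unit ball, and (L1) holds. Because $\Phi$ is onto,
$$\psi_c(p)-\inf\psi_c=\epsilon\,D(S(\Phi(p)),\bar S).$$
By (2), the first part of (L3) holds with
$$W(\theta,t)=\{x\in L:\bar S/150\preceq S(x)\preceq8\bar S\}.$$

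Suppose that the sets $W(\theta+\delta e_j,t)$, $0\le j\le2d$, have a common point. Comparing the kernel blocks gives $Y(\theta+\delta e_j,t)\preceq1200\,Y(\theta,t)$ for all $j$. Since $d\ge3$, there is a unit vector orthogonal to $a$ and $b$. Evaluating the quadratic forms at this vector and summing over $j=1,\dots,2d$ gives
$$2d\mu+\delta^2\le2400\,d\mu.$$
Hence (L3) holds for $\delta=(2400\,d\mu)^{1/2}$.

Finally, choose the times by (8) with this $\mu$ and a small constant $\eta$. Let primes refer to a time consecutive to $t$. Then
$$\pm(Y'-Y)\preceq|t'-t|\,(aa^T+bb^T)\preceq C\eta\,Y,$$
and the other blocks of $\bar S'-\bar S$ are $O(\eta\sqrt\epsilon)$. It follows that $\pm(\bar S'-\bar S)\preceq C\eta\bar S$, and therefore $\pm(\bar S'^{-1}-\bar S^{-1})\preceq C\eta\bar S^{-1}$. Up to an additive constant,
$$\psi_{c'}(p)-\psi_c(p)=\epsilon\,(\bar S'^{-1}-\bar S^{-1})\bullet S(\Phi(p)).$$
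On $Z_c^4\cup Z_{c'}^4$ we have $0\preceq S(\Phi(p))\preceq C\bar S$, so the right-hand side is $O(\eta\epsilon)$. This gives (L2) for small $\eta$. The theorem now follows from Proposition 3.3 and Lemma 2.6. ∎

The subproblems $(NLD_\nu)$ of [7] form a tame family of log-barrier formulations with $\epsilon=\nu$. To see this, append $-\operatorname{Diag}(z)$ to the dual slack matrix as a diagonal block. The transformation of [7] is then a rational homeomorphism onto the strictly feasible set, and the level sets are compact.

Theorem 3.5 applies, in particular, to the formulation in [7] of the theta problem for any graph containing a triangle. In that formulation, the principal block of the slack matrix indexed by the triangle can be varied freely. Start from a strictly feasible point and subtract from this block the Schur complement onto it. The variables $z$ remain negative, and the result is a nondegenerate point of nullity three. Hence no replacement for the transformation of [7] in a fixed number of variables gives a subpolynomial halving count on this feasible set.

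## 4 Formulations That Approach the Lower Bounds

In this section, $K$ is a compact spectrahedron (1) of positive dimension with a strictly feasible point. We first show how an embedding of $K$ yields a formulation, and we then give three embeddings.

### 4.1 From embeddings to formulations

Since $K$ is compact, $S$ is injective on $L$, and we identify $x$ with $X=S(x)$. For a direction $\xi$ parallel to $S(L)$, put $\|\xi\|_X=\|X^{-1/2}\xi X^{-1/2}\|_F$, and let $\|\cdot\|_X^*$ be the dual norm. The barrier function
$$f_c(X)=\langle c,x\rangle-\epsilon\log\det X$$
has second derivative $\epsilon\|\xi\|_X^2$ in the direction $\xi$.

**Lemma 4.1** *There is a constant $C_0$ such that, if $\|c\|\le1$ and $f_c(X)\le\min f_c+4\epsilon$, then*
$$\gamma_c(x)\le C_0\epsilon,\qquad X\succeq\frac{2\epsilon}{C_0}I,\qquad\frac{f_c(X)-\min f_c}{C_0}\le\|f_c'(X)\|_X^*\le C_0\epsilon .$$

**Proof.** Let $X_*$ minimize $f_c$. On $L$, the functions $\langle c,x\rangle$ and $\epsilon X_*^{-1}\bullet X$ differ by a constant. Therefore $f_c(X)-\min f_c=\epsilon D(X,X_*)$, and (2) shows that $X$ and $X_*$ are comparable. This gives $\gamma_c(x)\le\epsilon X_*^{-1}\bullet X\le8n\epsilon$.

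For a fixed strictly feasible $X^0$, we have $\epsilon X_*^{-1}\bullet X^0\le n\epsilon+\operatorname{diam}K$. Hence $X_*\succeq(\epsilon/C)I$, and the second assertion follows. The derivative $f_c'(X)$ is represented by $\epsilon(X_*^{-1}-X^{-1})$, which gives the upper bound on its norm. The lower bound follows from convexity and $\|X-X_*\|_X\le C$. ∎

Put
$$K_\epsilon=\{X\in K:X\succ(\epsilon/C_0)I\},\qquad K'_\epsilon=\{X\in K:X\succeq(2\epsilon/C_0)I\}.$$
We say that a smooth map $\iota:K_\epsilon\to\mathbb R^N$ has *thickness* $\tau\in(0,1]$ if the following conditions hold at every $X\in K'_\epsilon$, with constants independent of $X$ and $\epsilon$.

- (E1) $\|\iota'(X)\xi\|\le C\|\xi\|_X$ for all $\xi$.
- (E2) There is a smooth map $\chi$ from the open unit ball of $\mathbb R^{\dim K}$ into $K_\epsilon$, with $\chi(0)=X$, whose first two derivatives are $O(1)$ in the norm $\|\cdot\|_X$. The rescaled map $h=(\iota\circ\chi-\iota(X))/\tau$ has derivatives of orders one to three that are $O(1)$, and $\|h(z)-h(\tilde z)\|\ge\|z-\tilde z\|/2$.
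- (E3) The image of $\chi$ contains every $\tilde X\in K_\epsilon$ with $\|\iota(\tilde X)-\iota(X)\|<\tau/2$.

**Lemma 4.2** *A map $\iota$ of thickness $\tau$ yields an $\epsilon$-formulation in $N$ variables with $\kappa=C_0$ and $k(\epsilon)=O(\tau^{-2})$. The resulting family is tame if $\iota$ is definable, jointly in $X$ and $\epsilon$, in the real exponential field.*

**Proof.** Let $\zeta>0$ be a small constant, and let $\mathcal D$ be the open $\zeta\tau$-neighborhood of $\iota(K'_\epsilon)$. We define $\Phi(p)$ as the point of $K_\epsilon$ whose image is nearest to $p$.

To see that $\Phi$ is well defined, write $p=\iota(X)+\tau\bar p$ with $X\in K'_\epsilon$ and $\|\bar p\|<\zeta$. By (E2) and (E3), every point whose image is at least as close to $p$ as $\iota(X)$ has the form $\chi(z)$ with $\|z\|\le4\zeta$. On the ball $\|z\|\le5\zeta$, the Hessian of $\|h(z)-\bar p\|^2/2$ is
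$$Q=h'^Th'+O(\zeta)\succeq I/8 .$$
There is thus a unique minimizer $z(\bar p)$. By the implicit function theorem, it is smooth, its derivative is $Q^{-1}h'^T$, and its first two derivatives are $O(1)$.

Choose $G$ so that
$$\psi_c(p)=f_c(\Phi(p))+\frac{16\epsilon}{\zeta^2\tau^2}\,\|p-\iota(\Phi(p))\|^2.\tag{10}$$
Then $\inf\psi_c=\min f_c$. On $Z_c^4$, Lemma 4.1 applies to $\Phi(p)$, and $\|p-\iota(\Phi(p))\|\le\zeta\tau/2$. So $Z_c^4$ lies in a compact subset of $\mathcal D$, and (F1) and (F2) hold.

Now fix $p\in Z_c^4$ and use the map $\chi$ centered at $X=\Phi(p)$. The first two derivatives of $f_c\circ\chi$ at $0$ are $O(\epsilon)$. The chain rule gives $\nabla^2\psi_c(p)=O(\epsilon/\tau^2)$, so a step size $\alpha=\tau^2/(C\epsilon)$ is always stable.

The gradient of the first term in (10) is $\tau^{-1}h'(0)Q^{-1}\nabla(f_c\circ\chi)(0)$. The gradient of the second is $32\epsilon\bar p/(\zeta^2\tau)$. They are orthogonal because $h'(0)^T\bar p=0$. If $p\notin Z_c^1$, then one of the following two cases occurs.

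- The second term is at least $\epsilon/2$. Then its gradient has norm at least $\epsilon/C$.
- We have $f_c(X)-\min f_c\ge\epsilon/2$. By (E1) and (E2), $\|\chi'(0)v\|_X\ge\tau\|v\|/C$ for all $v$. The gradient of the first term therefore has norm at least $\|f_c'(X)\|_X^*/C$, which is at least $\epsilon/C$ by Lemma 4.1.

By Lemma 2.6, each step taken in $Z_c^2\setminus Z_c^1$ decreases $\psi_c$ by at least $\tau^2\epsilon/C$. Hence $k(\epsilon)=O(\tau^{-2})$. For the last statement, we take $\tau$ to be a definable function of $\epsilon$, as it is in both tame applications below; the claim then follows from the definitions of $\mathcal D$, $\Phi$ and $G$. ∎

**Lemma 4.3** *Suppose that the derivatives of $\iota$ of orders one to three are $O(1)$ in the local norm at every point of $K_\epsilon$. Suppose also that, for some $\sigma\in(0,1]$,*
$$\|\iota(\tilde X)-\iota(X)\|\ge\sigma\min\{1,\|\tilde X-X\|_X\}\qquad(X,\tilde X\in K_\epsilon).\tag{11}$$
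*Then $\iota$ has thickness $\tau=\sigma^2/C_1$ for a sufficiently large constant $C_1$.*

**Proof.** Condition (E1) is part of the hypothesis. By (11), there is a linear map $R$ such that $\iota'(X)R$ is an isometry and $\|Rz\|_X\le\|z\|/\sigma$. Put $\chi(z)=X+\tau Rz$. Its values lie within local distance $1/C_1$ of $X$, and hence in $K_\epsilon$. We have $h''=O(\tau/\sigma^2)=O(1/C_1)$ and $h'''=O(\tau^2/\sigma^3)$. Since $h'(0)$ is an isometry, (E2) follows.

If $\|\iota(\tilde X)-\iota(X)\|<\tau/2$, then $\|\tilde X-X\|_X\le\tau/\sigma$ by (11). Taylor's formula gives
$$\|\iota'(X)(\tilde X-X)\|\le\tau/2+C\tau^2/\sigma^2<\tau,$$
which proves (E3). ∎

### 4.2 Three embeddings

**Theorem 4.4** *Let $K$ be a compact spectrahedron with a strictly feasible point. Then:*

- (a) *$K$ has a tame family of formulations in $n(n+1)/2$ variables with $k(\epsilon)=O(1/\epsilon)$;*
- (b) *if $K$ is a polytope, it has a tame family with $k(\epsilon)=O(1)$;*
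- (c) *there are constants $N_0$ and $C_2$ such that, for each fixed $N\ge N_0$, the set $K$ has a family in $N$ variables with $k(\epsilon)=O(\epsilon^{-C_2/N})$.*

**Proof.** For (a), we show that $\iota(X)=X^{1/2}$ has thickness $\tau=\sqrt\epsilon/C_1$ for large $C_1$. Let $X\in K'_\epsilon$ and $V=X^{1/2}$, so that $\|V^{-1}\|=O(\epsilon^{-1/2})$. If $H=\iota'(X)\xi$, then $\xi=VH+HV$ and
$$\|\xi\|_X=\|HV^{-1}+V^{-1}H\|_F\ge2\|H\|_F/\|V\|.$$
This is (E1).

Let $P$ be the orthogonal projector of $\mathcal S^n$ onto the normal space of $S(L)$, and put $\mathcal L(H)=P(VH+HV)$. The operator $\mathcal L$ maps onto that normal space, and its pseudoinverse $\mathcal L^+$ has norm $O(\epsilon^{-1/2})$. The condition $(V+\tau H)^2\in S(L)$ is equivalent to
$$\mathcal L^+\mathcal L(H)+\tau\mathcal L^+P(H^2)=0.$$
The first term is the orthogonal projection of $H$ onto $(\ker\mathcal L)^\perp$. The second is a quadratic map of norm $O(1/C_1)$.

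By the contraction principle, for each $z\in\ker\mathcal L$ with $\|z\|_F<1$ there is a unique solution $H=h(z)$ within distance one of $z$ whose projection onto $\ker\mathcal L$ is $z$. The derivatives of $h$ of orders one to three are $O(1)$, and $h$ does not decrease distances. Put $\chi(z)=(V+\tau h(z))^2$. For large $C_1$, the matrix $V+\tau h(z)$ is positive definite and $\chi(z)\in K_\epsilon$. The identity
$$V^{-1}\chi(z)V^{-1}=(I+\tau V^{-1}h(z))(I+\tau h(z)V^{-1})$$
completes the proof of (E2), and (E3) follows from uniqueness. Lemma 4.2 now gives (a).

For (b), let $L$ be the affine hull of the polytope, and let $S(x)$ be the diagonal matrix of the slacks of its facet inequalities. Let $\iota(X)$ be the vector of the logarithms of these slacks. In the variables $\tilde X_{ii}/X_{ii}$, the local norm at $X$ is Euclidean and $\iota(\tilde X)-\iota(X)$ is the coordinatewise logarithm. Thus Lemma 4.3 applies with a constant $\sigma$, and Lemma 4.2 gives (b).

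For (c), we first embed $K_\epsilon$ into a set of sparse vectors and then compress these vectors. Give the positive definite cone its congruence-invariant Riemannian metric, and choose a maximal $1$-separated set $X_1,\dots,X_m$ in $K_\epsilon$. Distinct points of this set are at Frobenius distance at least $\epsilon/C$, so $m\le\epsilon^{-C}$.

Let $\phi$ be a smooth function with values in $[0,1]$ that equals one within distance $1$ of $I$ and vanishes beyond distance $2$. Define
$$J(X)=\big(\phi(Y_j),\ \phi(Y_j)Y_j\big)_{j=1}^m,\qquad Y_j=X_j^{-1/2}XX_j^{-1/2}.$$
By homogeneity and volume comparison, only $O(1)$ of the points $X_j$ lie within distance $2$ of any given point. So there is a constant $s$ such that all differences $J(\tilde X)-J(X)$, and all directional derivatives of $J$, have at most $s$ nonzero entries. The first three derivatives of $J$ are $O(1)$ in the local norm.

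The map $J$ satisfies (11) with a constant $\sigma$. Indeed, choose $j$ with $X_j$ within distance $1$ of $X$, so that $\phi(Y_j)=1$. If $\omega=\|J(\tilde X)-J(X)\|\le1/2$, then $\phi(\tilde Y_j)\ge1/2$ and $\tilde Y_j$ is bounded. Hence $\|\tilde Y_j-Y_j\|_F\le C\omega$, and so $\|\tilde X-X\|_X\le C\omega$.

Let $m'\le\epsilon^{-C}$ be the number of entries of $J$; we may assume that $s\le m'$. For $N\ge2s$, let $\Gamma\in\mathbb R^{N\times m'}$ have independent entries uniform on $[-1,1]$. On vectors with at most $s$ nonzero entries, $\Gamma$ increases norms by a factor of at most $\sqrt{Ns}$. A unit vector $v$ of this kind has an entry of modulus at least $s^{-1/2}$. Conditioning on the other columns of $\Gamma$ shows that $\|\Gamma v\|\le2\sigma$ with probability at most $(2\sigma\sqrt s)^N$.

Take a net of mesh $\sigma/\sqrt{Ns}$ in the unit sphere of each $s$-dimensional coordinate subspace. Together, these nets have at most $(3m'\sqrt{Ns}/\sigma)^s$ points. Put
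$$\sigma=(m')^{-s/(N-s)}/C_N,$$
where $C_N$ is large in terms of $N$ and $s$. By the union bound, some $\Gamma$ satisfies $\|\Gamma v\|>2\sigma$ on all the nets. It then satisfies $\|\Gamma v\|\ge\sigma\|v\|$ for every $v$ with at most $s$ nonzero entries.

Lemmas 4.3 and 4.2, applied to $\iota=\Gamma J$, give $k(\epsilon)=O(\sigma^{-4})$. Since $s/(N-s)\le2s/N$, this proves (c). ∎

Combining Theorems 3.4 and 4.4 with Proposition 2.4, we obtain the following.

**Corollary 4.5**

- (a) *Let $K$ be a compact, doubly curved spectrahedron with a strictly feasible point, such as one of the sets in Proposition 2.4(a)–(c). The best halving count over tame families is $\epsilon^{-1+o(1)}$. For large fixed $N$, the best count over all families in $N$ variables is $\epsilon^{-\Theta(1/N)}$.*
- (b) *Let $K$ be compact, convex and semialgebraic. Then $K\times K$ has a family of formulations with halving count $\epsilon^{-o(1)}$ if and only if $K$ is a polytope. In that case, it has a tame family with bounded halving count.*

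## 5 Discussion

In this section, we describe what the bounds do and do not cover.

### 5.1 The restrictions of the model

The formulation must not depend on the objective. Some restriction of this kind is unavoidable, since otherwise one could minimize the squared distance to a known solution. Accordingly, the lower bounds concern the worst linear objective over a given feasible set. They say nothing about one prescribed objective, such as the all-ones matrix of the unweighted theta problem.

The bounds also concern the worst starting point and stable step sizes. They fail if both restrictions are dropped. Let $F$ be the log-barrier of a compact spectrahedron, in coordinates where its Hessian at the analytic center is the identity. Take $\Phi=(\nabla F)^{-1}$ and $G=\epsilon F\circ\Phi$. Then $\nabla\psi_c(0)=c$, and one gradient step of size $1/\epsilon$ from the origin reaches the exact minimizer $-c/\epsilon$. In this example, evaluating $\Phi$ does all the work.

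The constants depend on the feasible set and, for tame families, on the formula. The results are thus statements about high accuracy in fixed dimension. The upper bounds count iterations only, and we do not claim that the maps of Section 4 are cheap to evaluate.

### 5.2 Methods that adapt to the objective

The theorems do not cover Newton's method, the limited-memory BFGS method used in the experiments of [7], adaptive preconditioning [19, 22], or occasional steps far longer than the curvature permits [10]. They do show why such devices are useful. On the feasible sets considered here, no fixed formula makes all the level sets round, so a fast method must be able to step much farther along a valley than across it.

## 6 Concluding Remarks

We have determined, up to a factor $\log^2(1/\epsilon)$, the best halving count that gradient descent can attain on a tame formulation of the eigenvalue, maxcut and theta feasible sets of Proposition 2.4. The matrix square root already attains the optimal exponent. Formulations that are not tame can lower the exponent, but no fixed number of variables makes it vanish.

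Three questions remain open. The first is whether the exponent $1/2$ in Theorem 3.5 is optimal for tame log-barrier formulations of a generic spectrahedron. The second is to find the constant in the exponent $\Theta(1/N)$. The third is to characterize the individual spectrahedra, rather than the products $K\times K$, that have formulations with a subpolynomial halving count.
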